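# Lower Bounds for Incremental Majorization-Minimization with Black-Box First-Order Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental updates and extrapolation are two common ways to speed up a majorization-minimization algorithm without modifying its surrogates. We determine what they can guarantee for an average of $T$ functions that is $\mu$-strongly convex, when the surrogates are majorizing with an $L$-smooth error and $\mu\le L/2$. Our schemes may be randomized and may build surrogates at arbitrary points, but they observe only minimizers and function values. The worst case is taken over all dimensions and all admissible choices of surrogates. For $T=1$, the basic algorithm is exactly optimal, with contraction factor $(L/(L+\mu))^2$. For every $T$, no incremental scheme improves on the batch rate by more than a factor $2+\mu/L$. For fixed $T$ and $\mu/L\to0$, this factor tends to one, whereas MISO is slower than the batch algorithm by a factor tending to $2T/(T+1)$. These sharp constants use non-convex surrogates. For small $\mu/L$, the order $T(L/\mu)\log(1/\varepsilon)$ remains necessary with strongly convex surrogates, even if they may be reweighted freely.

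## 1. Introduction

A majorization-minimization algorithm is often available as two routines. One builds an upper bound of the objective that is tight at a given point, which we call the *anchor*, and the other minimizes this bound. Many techniques try to obtain faster convergence from the same routines. Extrapolation and quasi-Newton methods choose better anchors [19, 23], while incremental and stochastic methods rebuild only part of the bound [11, 13].

In this paper, we study the limits of such techniques for the problem
$$\min_{\theta\in\mathbb R^p}\Big[f(\theta)\triangleq\frac1T\sum_{t=1}^Tf^t(\theta)\Big],\tag{1.1}$$
where the functions $f^t$ are continuous and $f$ is $\mu$-strongly convex. We work with the first-order surrogates of Mairal [9, 10], whose approximation error is $L$-smooth. For $\mu\le2L$, the batch algorithm contracts the objective gap by $1-\mu/(4L)$ [10, Proposition 2.7]. It therefore reaches relative accuracy $\varepsilon$ after building $O(T(L/\mu)\log(1/\varepsilon))$ surrogates. The analysis of the incremental scheme MISO with majorizing surrogates gives the same order under stronger assumptions [10, Proposition 3.3].

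Much better bounds are known when more can be done with the surrogates. Changing their curvature yields $O((T+L/\mu)\log(1/\varepsilon))$ for smooth convex components [4, 10, 17], and adding proximal terms yields acceleration [8]. With gradient or proximal oracles, the optimal dependence on $T$ and $L/\mu$ is $T+\sqrt{TL/\mu}$ [1, 2, 6, 22]. For particular surrogates, no modification is needed: extrapolation accelerates those whose strong convexity is at least $L$ [9], and cyclic updates of Lipschitz gradient surrogates beat gradient descent [12]. These results leave open whether any gain can be guaranteed for first-order surrogates in general.

We show that essentially none can. Write $\delta=\mu/L\le1/2$, and say that a scheme has rate $r$ if its worst-case error after $N$ surrogates decays like $e^{-rN/T}$. For schemes that observe only minimizers and function values, with no restriction on the dimension, we obtain the following results.

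| Majorizing surrogates | Schemes | Rate | Proposition |
|---|---|---|---|
| all, $T=1$ | best possible | $2\log(1+\delta)$, attained by the basic algorithm | 2.3, 3.2 |
| all, any $T$ | best possible | between $2\log(1+\delta)$ and $4\delta$ | 2.3, 3.2 |
| all, fixed $T$, $\delta\to0$ | best possible | $(2+o(1))\delta$, attained by the batch algorithm | 2.3, 3.3 |
| all, fixed $T$, $\delta\to0$ | MISO | $(1+1/T+o(1))\delta$ | 2.3, 3.3 |
| convex quadratic errors, small $\delta$ | best possible with reweighting | $\Theta(\delta)$, uniformly in $T$ | 2.3, 4.1 |
| $\rho$-strongly convex, $\rho<L$ | best possible | at most $12\sqrt{\mu/(L-\rho)}$ | 4.2 |

The closest lower bounds we know concern a single function or map. Park and Ryu [16] determine the exact complexity of contractive fixed-point problems. Dragomir et al. [5] rule out acceleration under relative smoothness. Vasin and Gasnikov [20] treat linear-span methods with relative gradient errors, a related setting since minimizing an unknown surrogate resembles an inexact gradient step. The finite-sum bounds cited above do not multiply the conditioning term by $T$. Doing so here raises a difficulty that has no batch counterpart: a stored surrogate takes part in many minimizations, and must conceal the solution in all of them.

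Section 2 presents the model, the upper bounds, and a reduction used throughout. Section 3 establishes the sharp lower bounds, Section 4 deals with strongly convex surrogates, and Section 5 concludes.

## 2. Black-box schemes with first-order surrogate functions

Norms are Euclidean unless stated otherwise. A function is $L$-smooth when its gradient is $L$-Lipschitz continuous. We denote by $\theta^\star$ the minimizer of $f$, and set
$$f^\star\triangleq f(\theta^\star),\qquad \delta\triangleq\mu/L\le1/2,\qquad q\triangleq1/(1+\delta).$$

### 2.1. The model

We use the majorizing case of [10, Definition 2.2].

**Definition 2.1** (Majorizing first-order surrogates). A function $g$ is a surrogate of $f^t$ with anchor $\kappa$ when the error $h\triangleq g-f^t$ is non-negative, $L$-smooth, and zero at $\kappa$.

**Definition 2.2** (Black-box schemes). A scheme with budget $N\ge T$ maintains $T$ slots.

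1. For $n=1,\dots,T$, slot $t_n=n$ receives a surrogate of $f^{t_n}$ with anchor $\theta_0$.
2. For $n=T+1,\dots,N$, the scheme chooses an index $t_n$ and any anchor $\kappa_n\in\mathbb R^p$. A surrogate of $f^{t_n}$ with that anchor replaces the content of slot $t_n$.
3. For every $n\ge T$, the scheme observes a global minimizer $\theta_n$ of the average $\bar g_n$ of the stored surrogates.
4. At the end, it outputs any point $\hat\theta$.

All choices may be adaptive and randomized. The scheme may also evaluate the functions $f^t$ and the surrogates at points of its choice. The number of such evaluations is arbitrary, provided that it is bounded independently of $p$.

A *weighted* scheme may in addition request, at no cost, a minimizer of any convex combination of the surrogates built so far.

An *instance* consists of a dimension, a problem (1.1), a point $\theta_0\ne\theta^\star$, and a rule that supplies surrogates and minimizers. As in the analysis of [10], any admissible choice is allowed at each step, so the rule may depend on past requests. The worst-case error of a scheme is
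$$e_N\triangleq\sup_{\text{instances}}\frac{\mathbb E[f(\hat\theta)-f^\star]}{f(\theta_0)-f^\star}.$$

The *batch algorithm* rebuilds all $T$ surrogates at one anchor and takes the resulting minimizer as its next anchor. *MISO* draws $t_n$ uniformly, uses $\kappa_n=\theta_{n-1}$, and outputs $\theta_N$. Our indexing differs slightly from [10], since we count the initialization and minimize immediately after it.

### 2.2. Convergence analysis

We start with the rates that our lower bounds will match. Other refinements of the batch rate appear in [21]. The factor $q^2$ below is the classical one for the proximal point method, but we obtain it without any convexity of the surrogates.

**Proposition 2.3** (Upper bounds). *MISO satisfies*
$$e_N\le q^2\Big(1-\frac{\delta q}{T}\Big(1+\frac qT\Big)\Big)^{N-T},$$
*and the batch algorithm satisfies $e_N\le q^{2\lfloor N/T\rfloor}$.*

*Proof.* We first record a consequence of strong convexity, and then study the minimum of $\bar g_n$.

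*Moving toward the solution.* Let $\varphi^2=f(\kappa)-f^\star$ and $0\le x\le\varphi/\sqrt\delta$. There is a point $\theta$ such that
$$\tfrac L2\|\theta-\kappa\|^2\le x^2,\qquad f(\theta)-f^\star\le(\varphi-\sqrt\delta\,x)^2.\tag{2.1}$$
Indeed, let $m=\sqrt{\mu/2}\,\|\kappa-\theta^\star\|$. If $\sqrt\delta x\ge m$, take $\theta=\theta^\star$. Otherwise take $\theta=\kappa+\alpha(\theta^\star-\kappa)$ with $\alpha=\sqrt\delta x/m$, for which
$$f(\theta)-f^\star\le(1-\alpha)\varphi^2-\alpha(1-\alpha)m^2\le(\varphi-\alpha m)^2.$$

*One iteration of MISO.* Set $\bar h=\bar g_n-f$ and $s=1/T$, and define
$$\varphi^2=f(\theta_n)-f^\star,\qquad a^2=\bar h(\theta_n),\qquad b=\sqrt\delta\,\varphi,\qquad V_n=\varphi^2+a^2,$$
with $a,\varphi\ge0$. The vector $-\nabla\bar h(\theta_n)$ is a subgradient of $f$ at $\theta_n$, and $\bar h$ is non-negative and $L$-smooth. Hence
$$2\mu\varphi^2\le\|\nabla\bar h(\theta_n)\|^2\le2La^2.$$
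It follows that $a\ge b$ and $\varphi^2\le qV_n$.

Apply (2.1) at $\kappa=\theta_n$ with $x=sqb$. Smoothness gives $\bar h(\theta)\le(a+x)^2$, and the error of the new surrogate is at most $x^2$ at $\theta$. Conditionally on the past,
$$
\begin{aligned}
\mathbb E[V_{n+1}]&\le(\varphi-\sqrt\delta x)^2+(1-s)(a+x)^2+sx^2\\
&=\big(1-s\delta q(1+sq)\big)V_n-sq\big[(1-s)(a-b)^2+sq(a^2-b^2)\big].
\end{aligned}
$$
The last bracket is non-negative.

*Conclusion.* Using (2.1) at $\theta_0$ with $x=q\sqrt{\delta(f(\theta_0)-f^\star)}$ gives $V_T\le q(f(\theta_0)-f^\star)$. This proves the bound for MISO, which equals $q^{2N}$ when $T=1$. The batch algorithm is the case $T=1$ applied to $f$. ∎

### 2.3. A reduction to blind families

Our hard surrogates will have errors that vanish, up to a proximal term, on the whole subspace explored so far. The choice of an anchor in that subspace is then of little use.

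**Definition 2.4** (Blind families). Let $L_0>0$, $\rho\ge0$ and $\eta>0$. Let $F^1,\dots,F^T:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex, and let their average $F$ have minimizer $\xi^\star\neq0$ and minimum $F^\star$. A blind family specifies a subspace $E_0$ and assigns to each index sequence $(t_1,\dots,t_n)$, $n\le N$, a subspace $E_n\supseteq E_{n-1}$ and a function $H_n$, such that:

1. $H_n$ is non-negative, $L_0$-smooth, and zero on $E_{n-1}$. It is convex if $\rho>0$.
2. Store $H_n$ in slot $t_n$, and let $\bar H_n$ be the average of the slots. For $n\ge T$, the function $F+\bar H_n+\frac\rho2\|\cdot-c\|^2$ has a global minimizer in $E_n$ whenever $\|c\|\le\|\xi^\star\|$ and $\operatorname{dist}(c,E_{n-1})\le\eta$.

The *value* of the family is the minimum over index sequences of $(\min_{E_N}F-F^\star)/(F(0)-F^\star)$.

The next lemma turns such a family into a bound for every scheme. Hiding an instance by a rotation goes back to [14]; see [18, 22] for randomized methods. We also use the distance majorization of [3] to neutralize remote anchors.

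**Lemma 2.5** (From blind families to lower bounds). *If a blind family has value $\Delta$ and $L>L_0+\rho$, then every scheme has $e_N\ge\Delta$. Moreover:*

- *The hard instances have $\mu$-strongly convex components. If all $H_n$ are convex, their errors are convex and their surrogates are $(\rho+\mu)$-strongly convex.*
- *If $\rho=0$ and all $H_n$ are quadratic of rank at most one, so are the errors.*
- *The bound also holds for weighted schemes if $\rho=0$, all $H_n$ are convex, and for each $n\geq T$ every convex combination of the functions $F^{t_i}+H_i$, $i\le n$, has its minimizer in $E_n$.*

*Proof.* We embed the family in a large space, and show that the scheme is unlikely to find the directions outside $E_n$.

*The instance.* Let $U\in\mathbb R^{p\times d}$ be uniformly distributed among matrices with orthonormal columns, and write $\zeta(\theta)=\theta-UU^\top\theta$. Let $\Pi$ be the projection on the centered ball $\mathcal B$ of radius $R=\|\xi^\star\|$. Take $\theta_0=0$ and
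$$f^t(\theta)=F^t(U^\top\theta)+\tfrac\mu2\|\zeta(\theta)\|^2+M\|\zeta(\theta)\|+\tfrac\rho2\operatorname{dist}(\theta,\mathcal B)^2,$$
where $M$ is chosen below. These functions are $\mu$-strongly convex, $f^\star=F^\star$, and $f(0)=F(0)$.

Fix $\epsilon\in(0,1]$ with $\epsilon R\le\eta$ and $(1+\epsilon^2)L_0+\rho\le L$. Call a submitted point $\theta$ (an anchor, an evaluation point, or the output) *blind* if
$$\operatorname{dist}(U^\top\theta,E)\le\epsilon\|\zeta(\theta)\|,$$
where $E$ is the subspace of the family at the time of submission.

For a blind anchor $\kappa=\kappa_n$, let $v$ be the component of $U^\top\kappa$ orthogonal to $E_{n-1}$, and set
$$P=U^\top-v\,\zeta(\kappa)^\top/\|\zeta(\kappa)\|^2,$$
with $P=U^\top$ if $v=0$. Then $P\kappa\in E_{n-1}$, $PU=I$, and $\|P\|^2\le1+\epsilon^2$. We supply the surrogate with error
$$h(\theta)=H_n(P\theta)+\tfrac\rho2\big(\|\theta-\Pi\kappa\|^2-\operatorname{dist}(\theta,\mathcal B)^2\big).$$
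Both terms are non-negative and vanish at $\kappa$. The second is convex, with gradient $\rho(\Pi\theta-\Pi\kappa)$. Thus $h$ is admissible and has the announced properties. For an anchor that is not blind, we omit the first term.

*Answers to blind requests.* Suppose that all anchors so far were blind, and let $\bar c$ be the average of their projections on $\mathcal B$, taken over the stored surrogates. Up to a constant, $\bar g_n(\theta)$ is the sum of
$$F(U^\top\theta)+\tfrac\mu2\|\zeta(\theta)\|^2+M\|\zeta(\theta)\|+\tfrac\rho2\|\theta-\bar c\|^2$$
and of the average of the stored terms $H(P\theta)$. Comparison with $\theta=0$ confines its minimizers to a centered ball whose radius is independent of $M$, $p$, and the requests. Enlarge this ball so that it contains $\{f\le f(0)\}$.

Choose $M$ larger than the Lipschitz constants, on this ball, of $F\circ U^\top$ and of the sum of the smooth terms. Replacing $\theta$ by $UU^\top\theta$ then shows that every minimizer has $\zeta(\theta)=0$. Also, $\|U^\top\bar c\|\le R$ and $\operatorname{dist}(U^\top\bar c,E_{n-1})\le\epsilon R$. By Definition 2.4, we may return $\theta_n=U\xi_n$, where $\xi_n\in E_n$ depends only on the indices and on $U^\top\bar c$. The same argument applies to weighted requests, with constants uniform in the weights.

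A blind output satisfies $f(\hat\theta)\ge\min_{E_N}F$. This is clear if $f(\hat\theta)>f(0)$. Otherwise, the term $M\|\zeta(\hat\theta)\|$ pays for projecting $U^\top\hat\theta$ on $E_N$.

*All requests are blind with high probability.* Fix the random seed of the scheme, and let $Q$ bound the number of submitted points. We disclose more than required: $U^\top\theta$ for every submitted point, and $Ue$ for every $e$ in the current subspace $E$. Until a request fails to be blind, this information determines all answers, including function values. We stop at the first such failure.

Let $W$ be the span of $UE$ and of the submitted points. Conditionally on the disclosed information, the law of $U$ is invariant under the orthogonal maps that fix $W$ pointwise. This follows by induction, since each disclosure is unchanged by the maps that fix the enlarged space $W$.

Let $X=\sum_e\|P_WUe\|^2$, where $P_W$ is the orthogonal projection on $W$ and $e$ runs over an orthonormal basis of $E^\perp$. Initially $X=0$, and it changes in two ways.

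- A submitted point adds at most one unit vector $z\perp W$ to $W$. Then $X$ increases by at most $\|U^\top z\|^2$. By invariance, the conditional expectation of this quantity is at most $d/(p-Q-d)$.
- A unit vector $e\perp E$ is added to $E$. Put $x=\|P_WUe\|^2$. For $e'$ orthogonal to $E$ and $e$, we have $\langle(I-P_W)Ue,Ue'\rangle=-\langle P_WUe,P_WUe'\rangle$. If $X<1$, the new value of $X$ is therefore at most $(X-x)/(1-x)\le X$.

By Markov's inequality, $X\le\epsilon^2/2$ throughout, except with probability at most $2Qd/(\epsilon^2(p-Q-d))$. On this event, consider a submitted point $\theta$, and let $v$ be the component of $U^\top\theta$ in $E^\perp$. After submission, $Uv+\zeta(\theta)$ belongs to $W$. Hence $\|v\|^2\le X(\|v\|^2+\|\zeta(\theta)\|^2)$, and $\theta$ is blind.

The failure probability tends to zero as $p\to\infty$. Averaging over the seed and selecting a suitable $U$ completes the proof. ∎

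## 3. Sharp lower bounds for majorizing surrogates

We build errors from their zero sets, using the regularization of Lasry and Lions [7].

**Lemma 3.1** (Errors with a prescribed zero set). *For a non-empty closed set $Z\subset\mathbb R^d$, define*
$$H_Z(\xi)\triangleq\sup_y\Big[\tfrac{L_0}4\operatorname{dist}(y,Z)^2-\tfrac{L_0}2\|\xi-y\|^2\Big].$$
*Then $H_Z$ is $L_0$-smooth, and*
$$\tfrac{L_0}4\operatorname{dist}(\xi,Z)^2\le H_Z(\xi)\le\tfrac{L_0}2\operatorname{dist}(\xi,Z)^2.$$
*The upper bound is attained if $Z=C\cup Z'$, where $C$ is closed and convex and $\operatorname{dist}(\xi,Z')\ge3\operatorname{dist}(\xi,C)$.*

*Proof.* The function $H_Z+\frac{L_0}2\|\cdot\|^2$ is a supremum of affine functions. The function
$$\tfrac{L_0}2\|\xi\|^2-H_Z(\xi)=\tfrac{L_0}4\inf_y\big[\|2\xi-y\|^2+\|y\|^2-\operatorname{dist}(y,Z)^2\big]$$
is also convex, because the bracket is jointly convex. These two properties imply $L_0$-smoothness.

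The lower bound follows from $y=\xi$, and the upper bound from $\operatorname{dist}(y,Z)\le\operatorname{dist}(\xi,Z)+\|\xi-y\|$. For the last claim, take $y=2\xi-z$, where $z$ is the projection of $\xi$ on $C$. ∎

### 3.1. A bound for every number of components

**Proposition 3.2** (Lower bound for all $T$). *Every scheme satisfies*
$$e_N\ge\Big(1+\frac{2\delta}{T+1}\Big)^{-2N}.$$
*In particular, for $T=1$ the smallest possible worst-case error is exactly $q^{2N}$, and the basic algorithm attains it.*

*Proof.* Take $L_0<L$ close enough to $L$ that $\delta'=\mu/L_0\le(T+1)/(2T)$. Set
$$D_n=\Big(1+\frac{2\delta'}{T+1}\Big)^{-n}.$$
In $\mathbb R^{N+1}$, let $E_n$ be spanned by the first $n$ coordinate vectors. Choose $\xi^\star$ with $\operatorname{dist}(\xi^\star,E_n)=D_n$ for $0\le n\le N$. Let $F^t(\xi)=\frac\mu2\|\xi-\xi^\star\|^2$, and let $H_n=H_Z$ with
$$Z=\{\xi:\|\xi-\xi^\star\|\ge D_{n-1}\}\supseteq E_{n-1}.$$

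The function $H_n$ depends only on $r=\|\xi-\xi^\star\|$. Writing $D=D_{n-1}$, it equals $\frac{L_0}2(D-r)_+^2$ for $r\ge D/2$, and $\frac{L_0}4D^2-\frac{L_0}2r^2$ otherwise. Its derivative in $r$ is $-L_0\min\{r,(D-r)_+\}$.

At time $n\ge T$, the $j$-th most recent stored function has radius at least $D_{n-j}\ge D_n(1+2j\delta'/(T+1))$. For $r\le D_n$, the radial derivative of $F+\bar H_n$ is thus at most
$$\mu r-\frac{L_0r}T\sum_{j=1}^T\frac{2j\delta'}{T+1}=0.$$
Consequently, some sphere centered at $\xi^\star$, of radius at least $D_n$, consists of global minimizers. This sphere meets $E_n$.

We have a blind family with $\rho=0$ and value $D_N^2$. Apply Lemma 2.5 and let $L_0\to L$. The claim for $T=1$ follows from Proposition 2.3. ∎

No scheme therefore has a rate above $4\delta$, which is at most $2+\delta$ times the batch rate $2\log(1+\delta)$.

### 3.2. Sharp constants for ill-conditioned problems

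The remaining factor of about two might reflect a real advantage of incremental updates. We now show that it does not when $T$ is fixed and $\delta$ is small. The construction prepares a different future for each sequence of indices, and each stored surrogate blocks the futures in which it has been replaced.

**Proposition 3.3** (The batch algorithm is asymptotically optimal, and MISO is not). *For $T\ge2$ and $\tau>0$, there is $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and $N\ge T$.*

(a) *Every scheme satisfies $e_N\ge\exp(-(2+\tau)\delta N/T)$.*

(b) *Every scheme that uses $\kappa_n=\theta_{n-1}$ and outputs $\theta_N$, whatever its choice of indices, satisfies*
$$e_N\ge\tfrac12\exp\big(-(1+1/T+\tau)\delta N/T\big).$$

*Proof.* We construct a blind family with $\rho=0$ for (a), and then modify it for (b). Since $L_0$ may be arbitrarily close to $L$, we normalize $L_0=1$ and write $\delta=\mu$. Fix a small $\gamma\in(0,1)$ and set $B=\lceil T(T^2+6)/\gamma\rceil$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $T$ and $\gamma$.

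*A tree of candidate minimizers.* Consider a rooted tree of words, truncated at depth $N+1$. A node whose depth is a multiple of $B+1$ is a *checkpoint*. A checkpoint $v$ has the single child $v*$, and any other node $v$ has the children $v1,\dots,vT$. We write $u\le v$ when $u$ is a prefix of $v$.

Assign lengths to the edges as follows:

- an edge leaving a checkpoint has length $2(1+\gamma)\delta$;
- an edge entering a checkpoint has length $(T^2+2)\delta$;
- every other edge, called *ordinary*, has length $2(1+\gamma)\delta/T$.

Define $D_v>0$ by letting $-\log D_v^2$ be the length of the path from the root to $v$. Take orthonormal vectors $\mathbf e_v$, put $x_\varnothing=\mathbf e_\varnothing$, and for a child $u$ of $v$ put
$$x_u=\frac{D_u^2}{D_v^2}\,x_v+D_u\sqrt{1-\frac{D_u^2}{D_v^2}}\;\mathbf e_u.$$
By induction, $\langle x_u,x_v\rangle=D_u^2D_v^2/D_{u\wedge v}^2$, where $u\wedge v$ is the longest common prefix. Let $A_v$ be the affine hull of $\{x_u:u\le v\}$. We will use two properties.

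- **(P1)** We have $\langle x_v,x_u\rangle\le D_v^2$ for all $u$, and $\langle x_v,z\rangle=D_v^2$ for $z\in A_v$. In particular, $\|z\|\ge D_v$ on $A_v$.
- **(P2)** The vector $x_u$ has a coordinate $\Omega(\sqrt\delta D_u)$ along $\mathbf e_u$. This coordinate vanishes on $A_v$ unless $u\le v$.

All components are equal to
$$F(\xi)=\tfrac\delta2\|\xi\|^2+\max_v\big(\langle x_v,\xi\rangle-D_v^2\big)_+.$$
By (P1), $F^\star=0$ and $\min_{A_v}F=F(x_v)=\delta D_v^2/2$. The starting point is $x_\varnothing$; translating it to the origin makes the sets $A_v$ subspaces.

*The errors.* We maintain a current node $w$, initially the root. When slot $t$ is filled and $w$ is not a checkpoint, we move to $wt$. At a checkpoint, we wait until every slot has been filled since our arrival, and then move to $w*$. The subspace $E_n$ is $A_w$ after step $n$.

Set $\sigma_u=1+T\delta$ at checkpoints and $\sigma_u=1+\delta$ elsewhere. Suppose that slot $t$ is filled while the current node is $v_t$. We say that it *lists* the strict descendants $u$ of $v_t$ for which the path from $v_t$ to $u$ starts with $t$ or $*$ and contains neither letter afterwards. Its error is $H_{Z_t}$, where
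$$Z_t=A_{v_t}\cup\{\sigma_ux_u:\ u\text{ is listed by slot }t\}.$$

We must show that $x_w$ minimizes $G\triangleq F+\frac1T\sum_tH_{Z_t}$ at each time $n\ge T$. By homogeneity, rescale so that $D_w=1$.

Call slot $t$ *active* if $v_t<w$. Every active slot lists $w$. The fraction $\pi$ of active slots is at least $1/T$, and it equals one unless $w$ is a checkpoint. The other slots have $x_w\in Z_t$, so
$$G(x_w)\le\tfrac\delta2+\tfrac\pi2(\sigma_w-1)^2.\tag{3.1}$$

*Localization.* Let $\xi$ minimize $G$, and put $d_t=\operatorname{dist}(\xi,Z_t)$ and $\bar d=\max_td_t$. Every slot is refilled before we leave a checkpoint. Hence all nodes $v_t$ and all listed nodes have $D_u=1+O(\delta)$, and all points of $Z_t$ have norm at least $1-O(\delta)$. It follows that $\|\xi\|^2\ge1-2\bar d-O(\delta)$. Lemma 3.1 and (3.1) give
$$\bar d^{\,2}/(4T)\le\delta\bar d+O(\delta^2),$$
so $\bar d=O(\delta)$.

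By (P2), the convex pieces of $Z_t$ are $\Omega(\sqrt\delta)$ apart. For small $\delta$, the point $\xi$ is therefore close to exactly one piece, and $H_{Z_t}(\xi)=d_t^2/2$.

Let $I$ be the set of slots for which this piece is $A_{v_t}$. If $|I|<T$, then by (P2) all other slots select the same node $u$, and $u\le v_t$ for $t\in I$. If $|I|=T$, let $u$ be the earliest of the nodes $v_t$; then $u<w$.

If $I$ is non-empty, we thus have $u\le w$. If $I$ is empty, every slot lists $u$, and we claim that $u=w$. Indeed, an active and an inactive slot list no common node, so all slots are active. The slot filled last lists only $w$ and its descendants. A node starting with $wt$ or $w*$ is not listed by the active slot $t$, which proves the claim.

*The case $u=w$.* Here every active slot selects $\sigma_wx_w$. Therefore
$$G(\xi)\ge\tfrac\delta2\|\xi\|^2+(\langle x_w,\xi\rangle-1)_++\tfrac\pi2\|\xi-\sigma_wx_w\|^2.$$
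The right side is strictly convex. It is minimized at $x_w$, because $\pi(\sigma_w-1)-\delta\in[0,1]$. Comparing with (3.1) gives $\xi=x_w$.

*The case $u<w$ is impossible.* Put $\nu=|I|/T\ge1/T$, and let $\Lambda=\log D_u^2=O(\delta)$ be the length of the path from $u$ to $w$. Write $\xi=(1-a)x_w+\xi'$ with $\xi'\perp x_w$.

The point $\xi$ is within $O(\delta)$ of $A_u$. By (P1), the component of any point of $A_u$ orthogonal to $x_w$ has squared norm at least $D_u^2-1\ge\Lambda$. Thus $\|\xi'\|^2\ge\Lambda-O(\delta^{3/2})$.

For $t\in I$, (P1) gives $d_t\ge|a|$. If some slot is outside $I$, then $u$ is not a checkpoint, since no stored error lists a checkpoint that we have left. Such a slot has $d_t\ge|a+\delta|$. Consequently,
$$
\begin{aligned}
G(\xi)&\ge\tfrac\delta2(1-2a+\Lambda)+\tfrac\nu2a^2+\tfrac{1-\nu}2(a+\delta)^2-O(\delta^{5/2})\\
&\ge\tfrac\delta2+\tfrac{\delta^2}2\big(\Lambda/\delta+1-\nu-\nu^2\big)-O(\delta^{5/2}).
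\end{aligned}\tag{3.2}
$$

If $w$ is a checkpoint, then $\Lambda\ge(T^2+2)\delta$, and (3.2) contradicts (3.1) for small $\delta$. Otherwise, we claim that
$$\Lambda\ge(1+\gamma)(\nu+\nu^2)\delta.\tag{3.3}$$
This is clear if the path from $u$ to $w$ leaves a checkpoint. If it does not, it has one ordinary edge for each surrogate built since we reached $u$, hence at least $|I|$ edges. Then $\Lambda\ge2(1+\gamma)\nu\delta$, which implies (3.3). Since $\nu\ge1/T$, (3.2) again contradicts (3.1).

*Proof of (a).* Leaving a checkpoint takes at least $T$ surrogates, and every other edge takes one. We enter at most $N/B$ checkpoints. At time $N$, in the original scale,
$$-\log D_w^2\le2(1+\gamma)\delta\frac NT+(T^2+2)\delta\frac NB\le(2+3\gamma)\delta\frac NT.$$
Lemma 2.5 gives (a) when $\gamma$ is small enough.

*Proof of (b).* We use the construction directly, without Lemma 2.5. The anchor of slot $t$ is now $x_{v_t}$, so we may replace $A_{v_t}$ by $\{x_{v_t}\}$ in $Z_t$. We also shorten ordinary edges to $(1+\gamma)(1/T+1/T^2)\delta$.

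Only the justification of (3.3) changes. Property (P2) now forces $v_t=u$ for all $t\in I$. If the path from $u$ to $w$ does not leave a checkpoint, only one slot was filled at $u$. Then $\nu=1/T$, and one ordinary edge gives (3.3).

Thus $\theta_N=x_w$, and
$$-\log D_w^2\le(1+\gamma)\Big(1+\frac1T\Big)\delta\frac NT+(T^2+6)\delta\Big(\frac NB+1\Big)\le\Big(1+\frac1T+3\gamma\Big)\delta\frac NT+O(\delta).$$
This proves (b). ∎

Both constants match Proposition 2.3. In this regime, MISO needs asymptotically $2T/(T+1)$ times as many surrogates as the batch algorithm in the worst case, and no rule for choosing its indices removes this factor.

## 4. Lower bounds for strongly convex surrogates

The instances of Section 3 have non-convex surrogates and identical components. We now show that the order $TL/\mu$ depends on neither feature.

Both constructions below reveal coordinates at a fixed pace. Set $k_n=0$ for $n<T$, and
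$$k_n=1+\Big\lfloor\frac{n-T}{\lfloor T/2\rfloor+1}\Big\rfloor\quad\text{for }n\ge T.$$
The *level* of the $n$-th surrogate is $k_{n-1}$. We have $k_N\le2N/T$. For $n\ge T$, at most $T/2$ of the first $n$ surrogates have level $k_n$, and all others have a smaller level.

### 4.1. Quadratic errors and weighted schemes

**Proposition 4.1** (Lower bound with convex errors of rank one). *Let $C=22000$ and $\delta\le1/C$. For every $T$, every weighted scheme satisfies*
$$e_N\ge\exp(-C\delta N/T).$$
*This holds on instances whose components are $\mu$-strongly convex and whose errors are convex quadratic functions of rank at most one.*

*Proof.* We verify the weighted condition of Lemma 2.5 with $\rho=0$.

*The family.* Let $K=1000$, $\beta=11K\delta\le1$, $b_i=e^{-\beta i/2}$ for $i\ge0$, and $d>k_N$. The variables are $(\xi,u)\in\mathbb R^d\times\mathbb R^T$, and $\bar u$ denotes the mean of the entries of $u$. With $x_-=\max\{-x,0\}$, define
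$$\Phi(\xi)=2\mu\sum_{i=1}^db_i(b_i-\xi_i)_+,$$
$$F^t(\xi,u)=\tfrac\mu2(\|\xi\|^2+\|u\|^2)+M\sum_i(\xi_i)_-+\max\{\Phi(\xi),\Gamma\|u\|_\infty\}-4\Gamma(u_t-\bar u).$$
Here $\Gamma>0$ satisfies $\Gamma^2>\mu T\Phi(0)$, and $M$ is chosen below. Let $E_n=\{(\xi,u):\xi_i=0\text{ for }i>k_n\}$.

Define the non-decreasing weights $w(r)=2-r^{-1/2}+\beta r$ for integers $r\ge1$, and $w(r)=0$ for $r\le0$. A surrogate of level $m$ has the error
$$H(\xi,u)=\frac{K\mu}{2b_m^2}\Big(\sum_{i>m}w(i-m)\,b_i\xi_i\Big)^2.$$
Since $(2+x)^2e^{-x}$ decreases on $[0,\infty)$ and has integral $10$, the Hessian of $H$ has norm at most
$$K\mu\sum_{r\ge1}(2+\beta r)^2e^{-\beta r}\le10K\mu/\beta\triangleq L_0<L.$$

*Optimality conditions.* Fix $n\ge T$, write $k=k_n$, and consider a convex combination of the first $n$ surrogates. Let $\omega_j$ and $m_j$ be the weight and level of the $j$-th one, and let $\alpha_t$ be the total weight on component $t$.

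Comparison with the origin bounds the minimizer $(\xi,u)$ independently of $M$ and of the weights. For large $M$,, the penalty therefore forces $\xi\ge0$. Put $y_i=\xi_i/b_i$ and
$$S_j=\sum_{r=1}^{d-m_j}w(r)e^{-\beta r}y_{m_j+r},\qquad\Lambda_i=K\sum_j\omega_jS_j\,w(i-m_j).$$
The weighted error has partial derivative $\mu b_i\Lambda_i$ in $\xi_i$. If $\lambda\in[0,1]$ is the multiplier of $\Phi$ in the subdifferential of the maximum, optimality gives
$$y_i=\min\{1,(2\lambda-\Lambda_i)_+\}.\tag{4.1}$$
In particular, $\Lambda_i$ is non-negative and non-decreasing in $i$, and $y_i$ is non-increasing. It suffices to prove $y_{k+1}=0$.

*Unbalanced weights.* Suppose $\|\alpha-\mathbf1/T\|_1\ge1/2$. Optimality in $u$ reads
$$\mu u=4\Gamma(\alpha-\mathbf1/T)-(1-\lambda)\Gamma s,\qquad\|s\|_1\le1.$$
Hence $\mu\|u\|_1\ge\Gamma$, and $\Gamma\|u\|_\infty\ge\Gamma^2/(\mu T)>\Phi(0)\ge\Phi(\xi)$. Thus $\lambda=0$, and (4.1) gives $y=0$.

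*Balanced weights.* Otherwise, any set of at most $T/2$ components has weight below $3/4$. Surrogates of level less than $k$ then have total weight above $1/4$.

Set $J=k+1$ and assume $y_J>0$, so that $\Lambda_J<2\lambda\le2$. For $a=1,2,4,\dots$, let $\nu_a$ be the weight of the surrogates with $2a\le J-m_j<4a$. We have $\sum_a\nu_a>1/4$.

Fix $a$ with $\nu_a>0$, and put $Y=y_{J-a}>0$. By (4.1),
$$Y\ge\min\{1,\Lambda_J-\Lambda_{J-a}\}\ge\tfrac12(\Lambda_J-\Lambda_{J-a}).\tag{4.2}$$
Each surrogate counted in $\nu_a$ satisfies $m_j+a\le J-a$. Since $\beta\le1$,
$$S_j\ge Y\sum_{r=1}^ae^{-\beta r}\ge\frac Ye\min\{a,1/\beta\}.$$
It also satisfies
$$w(J-m_j)-w(J-a-m_j)\ge\frac1{\sqrt{3a}}-\frac1{\sqrt{4a}}+\beta a\ge\frac1{13\sqrt a}+\beta a.$$
The product of these two lower bounds is at least $Y\sqrt a/36$. Inequality (4.2) thus gives $\nu_a\le72/(K\sqrt a)$. Summing over $a$ yields
$$\sum_a\nu_a\le\frac{72(2+\sqrt2)}K<\frac14,$$
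a contradiction.

*The value.* The linear terms cancel in $F$, whose minimizer is $\xi=(b_1,\dots,b_d)$, $u=0$. Coordinatewise minimization gives
$$\min_{E_N}F-F^\star=\tfrac{3\mu}2\sum_{i=k_N+1}^db_i^2,\qquad F(0)-F^\star=\tfrac{3\mu}2\sum_{i=1}^db_i^2.$$
As $d\to\infty$, the ratio tends to $e^{-\beta k_N}\ge e^{-C\delta N/T}$. ∎

We have not optimized $C$. Together with Proposition 2.3, this result shows that the complexity of weighted schemes is $\Theta(T(L/\mu)\log(1/\varepsilon))$ for $\delta\le1/C$ and $\varepsilon\le1/2$.

It also settles the convex case with bounded level sets. Take $\mu=LT/(CN)$. The initial sublevel set lies within distance $R=\sqrt{2(f(\theta_0)-f^\star)/\mu}$ of $\theta^\star$. For every weighted scheme, some instance therefore has
$$\mathbb E[f(\hat\theta)-f^\star]\ge\frac{LTR^2}{6CN}.$$
Under this level-set condition, $k$ batch iterations give a gap of at most $2LR^2/(k+2)$ for any convex objective [10, Proposition 2.7]. The order $LTR^2/N$ is thus optimal.

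### 4.2. Surrogates with a large strong convexity parameter

The surrogates above are only guaranteed to be $\mu$-strongly convex. Our last result shows that $T$ still multiplies a power of the condition number whenever their strong convexity is a fixed fraction of $L$ below one. We start from Nesterov's tridiagonal quadratic [15], and let old surrogates reverse the coupling between consecutive coordinates.

**Proposition 4.2** (Lower bound for $\rho<L$). *Let $0\le\rho<L$. On instances with convex errors and $\rho$-strongly convex surrogates, every unweighted scheme satisfies*
$$e_N\ge\sqrt{\frac\mu L}\,\exp\Big(-12\,\frac NT\sqrt{\frac\mu{L-\rho}}\Big).$$

*Proof.* Let $\ell=(L-\rho)/9$, and define $r\in(0,1)$ by $\ell(1-r)^2=\mu r$. Take $d>k_N+1$, and let $E_n$ be spanned by the first $k_n$ coordinate vectors. With the convention $\xi_0=1$, all components are equal to
$$F(\xi)=\tfrac\mu2\|\xi\|^2+\tfrac\ell2\sum_{i=0}^{d-1}(\xi_i-\xi_{i+1})^2+\tfrac{\ell(1-r)}2\xi_d^2+\sum_{i=1}^d\big[M(\xi_i)_-+\rho\eta(\xi_i)_+\big].$$
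For level $m$, use
$$H(\xi)=\ell\sum_{i=m+1}^{d-1}(\xi_i+\xi_{i+1})^2.$$
This function is convex and $L_0$-smooth with $L_0=8\ell<L-\rho$.

*The family is blind.* Fix $n\ge T$, write $k=k_n$, and take $c$ as in Definition 2.4. Let $\xi$ minimize $F+\bar H_n+\frac\rho2\|\cdot-c\|^2$ over $E_n$. Comparison with the origin bounds $\xi^\star$, $c$ and $\xi$ independently of $M$ and $\eta$. For large $M$, we thus have $\xi\ge0$, and all partial derivatives of the smooth part are at most $M$.

Let $\pi\ge1/2$ be the fraction of stored surrogates of level less than $k$. The partial derivative of the smooth part is
$$(2\pi-1)\ell\xi_k-\rho c_{k+1}$$
in coordinate $k+1$, and $-\rho c_j$ in each coordinate $j>k+1$. All these numbers lie in $[-\rho\eta,M]$, while each penalty has subdifferential $[-M,\rho\eta]$ at zero. Hence $\xi$ is a global minimizer.

*The value.* For $\eta=0$, the minimizer of $F$ is $\xi_i^\star=r^i$, and $F(0)-F^\star=\ell r/2$. Let $\eta\to0$ and then $d\to\infty$. By strong convexity, the limiting value is at least
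$$\frac\mu{\ell r}\sum_{i>k_N}r^{2i}=\frac{1-r}{1+r}\,r^{2k_N}=\sqrt{\frac\mu{\mu+4\ell}}\;r^{2k_N}.$$
We have $\mu+4\ell\le L$. Moreover, $2\sinh(\frac12\log(1/r))=\sqrt{\mu/\ell}$ gives $\log(1/r)\le\sqrt{\mu/\ell}$. The result follows from $k_N\le2N/T$ and Lemma 2.5. ∎

## 5. Conclusion

For general majorizing first-order surrogates, the order of convergence obtained in [10] for the batch algorithm cannot be improved by choosing anchors, indices, or weights. The basic algorithm is exactly optimal for one function. Among unweighted schemes, it remains optimal to first order for any fixed number of functions as $\mu/L\to0$. A guaranteed speed-up must therefore rely on additional structure, on gradient information, or on modified surrogates.

Our hard instances are high-dimensional and non-smooth, and their surrogates depend on the history of the requests. They do not contradict the gains observed on specific problems. Two questions remain open. One is the optimal constant when $T$ grows with $L/\mu$, which we have located only within a factor $2+\mu/L$. The other is the black-box complexity of incremental schemes with $L$-strongly convex surrogates, the setting of [10, Proposition 3.3], which Proposition 4.2 does not cover.

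## References

[1] A. Agarwal and L. Bottou, *A lower bound for the optimization of finite sums*, ICML, 2015.

[2] Z. Allen-Zhu, *Katyusha: The first direct acceleration of stochastic gradient methods*, J. Mach. Learn. Res., 18 (2018).

[3] E. C. Chi, H. Zhou, and K. Lange, *Distance majorization and its applications*, Math. Program., 146 (2014).

[4] A. Defazio, T. Caetano, and J. Domke, *Finito: A faster, permutable incremental gradient method for big data problems*, ICML, 2014.

[5] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022).

[6] G. Lan and Y. Zhou, *An optimal randomized incremental gradient method*, Math. Program., 171 (2018).

[7] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986).

[8] H. Lin, J. Mairal, and Z. Harchaoui, *A universal catalyst for first-order optimization*, NIPS, 2015.

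[9] J. Mairal, *Optimization with first-order surrogate functions*, ICML, 2013.

[10] J. Mairal, *Incremental majorization-minimization optimization with application to large-scale machine learning*, SIAM J. Optim., 25 (2015), pp. 829–855.

[11] J. Mairal, *Stochastic majorization-minimization algorithms for large-scale optimization*, NIPS, 2013.

[12] A. Mokhtari, M. Gürbüzbalaban, and A. Ribeiro, *Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate*, SIAM J. Optim., 28 (2018).

[13] R. M. Neal and G. E. Hinton, *A view of the EM algorithm that justifies incremental, sparse, and other variants*, in Learning in Graphical Models, 1998.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.

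[17] X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik, *MISO is making a comeback with better proofs and rates*, preprint, 2019.

[18] M. Simchowitz, *On the randomized complexity of minimizing a convex quadratic function*, arXiv:1807.09386, 2018.

[19] R. Varadhan and C. Roland, *Simple and globally convergent methods for accelerating the convergence of any EM algorithm*, Scand. J. Stat., 35 (2008).

[20] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, 2026.

[21] M. Vojnovic, S. Yun, and K. Zhou, *Accelerated MM algorithms for ranking scores inference from comparison data*, arXiv:1901.00150, 2019.

[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS, 2016.

[23] H. Zhou, D. Alexander, and K. Lange, *A quasi-Newton acceleration for high-dimensional optimization algorithms*, Stat. Comput., 21 (2011).
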